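# Non-Coherent Over-the-Air Federated Learning with Logarithmic Speedup: Protocol, Convergence, and a Matching Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-coherent over-the-air federated learning (AirFL) aggregates local updates from received energy, without instantaneous channel state information (CSI). For smooth non-convex objectives, the NCAirFL theorem of Wen *et al.* needs order $(1+1/\gamma)^2\epsilon^{-4}$ rounds to certify an $\epsilon$-stationary point, where $\gamma$ is the total signal-to-noise ratio (SNR) of the $s$ active devices. It assumes bounded gradients and, at fixed $\gamma$, shows no benefit from superposition. In this paper, we propose *tilted NCAirFL (T-NCAirFL)* for the same channel and power constraint. It needs no gradient bound, and its only $\epsilon^{-4}$ term is independent of the channel and has linear speedup in the number of devices. With sufficiently accurate local gradients, it takes $\mathcal O((1+1/\gamma)\epsilon^{-3}/\ln m)$ rounds in large networks with high-dimensional models, where $m\asymp1+\min\{s,1/\epsilon\}$. For Rayleigh fading and $1/m\le\gamma\le e^m$, we prove a matching lower bound for all protocols, even with unlimited feedback. In this regime, non-coherent superposition therefore accelerates learning by exactly a logarithmic factor.

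## I. Introduction

In federated learning, devices train a common model by repeatedly sending high-dimensional updates to a server. AirFL lets them transmit on the same subcarriers, so that the multiple-access channel (MAC) adds the updates. Coherent addition requires phase alignment across devices. Non-coherent AirFL avoids this requirement by encoding updates in energies, which add on average.

However, an energy measurement fluctuates about as much as its mean, however many devices contribute to it. Existing convergence bounds accordingly contain a channel term of order $1/\sqrt T$ after $T$ rounds, which neither more devices nor more power removes. This raises two questions: whether that term is necessary, and whether simultaneous transmission offers anything beyond pooled power. We show that the term can be removed, and that simultaneous transmission gives a logarithmic speedup which no protocol can improve.

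### A. Related Works

Energy modulation with random phases was used for function computation in [2] and for decentralized optimization in [3]. The framework in [4] compares affine and piecewise-affine energy mappings. In its variance formulas for the two standard mappings, the error of the estimated average stays bounded away from zero as devices are added.

The closest work is that of Wen, Michelusi, Simeone, Yang, and Xing [1], whose system model we adopt. Their main theorem [1, Prop. 4.1] gives an $\mathcal O(1/\sqrt T)$ rate when stochastic gradients have second moment at most $G^2$. With the best learning rate, and in the notation below, it needs at least order
$$\frac{(1+1/\gamma)^2L\Delta G^2}{\epsilon^4}\tag{1}$$
rounds to certify squared gradient norm $\epsilon^2$. The paired-energy scheme of [5] has the same order in $T$ under bounded gradients. So does [6], which uses transmitter CSI.

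Converses for over-the-air estimation and convex optimization on Gaussian channels appear in [7], [8]. For digital links, converses such as [9] use the fact that independent inputs remain independent given the transcript. This property fails on the non-coherent MAC.

Several of our tools are known. The protocol uses positive exponential random features [10], residual projection as in adaptive sampling [11], flash signaling [12], and normalized and nested variance reduction [13], [14]. Variance reduction was applied to compressed digital communication in [15]. The converse uses hidden descent paths [16], Oohama's conditional entropy-power argument [17], and the Poisson-mixture form of the geometric law familiar from photon counting. The main new steps are an aggregation rule with a worst-case logarithmic gain and an exact channel simulation that restores conditional independence at logarithmic cost.

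### B. Contributions

1. We construct an unbiased non-coherent estimator of the mean of arbitrary vectors, whose mean-squared error (MSE) gains a logarithmic factor from superposition.
2. We prove a convergence bound that improves on (1) in accuracy, SNR, and the number of devices, under fewer assumptions.
3. We prove a lower bound for all protocols that matches up to a constant factor in large networks. It also separates non-coherent superposition from orthogonal access.

## II. System Model

This section specifies the learning problem and the channel, following [1].

### A. Learning Protocol

A server and $n$ devices seek a stationary point of
$$\mathrm{(P0)}:\quad\min_{\theta\in\mathbb R^d}f(\theta)\triangleq\frac1n\sum_{i=1}^nf_i(\theta),$$
starting from $\theta^{(0)}=0$. As in [1, Alg. 1], each device may evaluate $Q$ stochastic gradients of its own loss per round. A set $\mathcal I^{(t)}$ of $s$ devices may transmit in round $t$, after which the server may broadcast one vector in $\mathbb R^d$ without error. Shared randomness is available. After $T$ rounds, the server must output $\widehat\theta$ with
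$$\mathbb E\|\nabla f(\widehat\theta)\|^2\le\epsilon^2.\tag{2}$$
The criterion in [1] is (2) for a uniformly chosen iterate.

### B. Communication Model

On subcarrier $j\in[d]$, the server observes
$$y_j^{(t)}=\sum_{i\in\mathcal I^{(t)}}\sqrt{\kappa_i}\,h_{i,j}^{(t)}x_{i,j}^{(t)}+n_j^{(t)}.\tag{3}$$
The noise is i.i.d. $\mathcal{CN}(0,\sigma^2)$, and the large-scale gains $\kappa_i$ are known. The unknown fading coefficients are proper and zero-mean, with $\mathbb E|h|^2=1$ and $\mathbb E(|h|^2-1)^2=M_h<\infty$. They are independent across devices and rounds, and may be correlated across subcarriers.

Let $\mathcal F_0$ be generated by the whole schedule $\{\mathcal I^{(t)}\}_t$. Every active device must satisfy, in every round,
$$\tfrac1d\mathbb E\big[\|x_i^{(t)}\|^2\mid\mathcal F_0\big]\le P_i.\tag{4}$$
We write
$$\rho_{\min}=\min_iP_i\kappa_i/\sigma^2,\qquad\gamma=s\rho_{\min},\qquad\omega=1+1/\gamma.$$
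Throughout, $C$ denotes a constant that depends at most on $M_h$ and may change between occurrences.

## III. Tilted Non-Coherent AirFL (T-NCAirFL)

This section builds the protocol from a transmission slot, an aggregation routine, and a gradient tracker.

*Tilted slot.* A slot consists of $W=\lceil2/\gamma\rceil$ rounds. Shared randomness selects one of them uniformly, and the others are silent. In the selected round, a set $\mathcal J$ of $J$ active devices transmits.

Device $i$ holds a vector $z_i$ in the range of a public orthogonal projector $\Pi$. It also holds a private weight $a_i\ge\max\{V,\|z_i\|\}$, where $V>0$ is a public scale. Given a tilt $\lambda\ge1$ and fresh shared dithers $\phi_1,\dots,\phi_d$, i.i.d. $\mathcal N(0,I_d)$, it transmits
$$x_{i,j}=\sqrt{\frac{\rho g_{i,j}}{\kappa_i}}\,e^{\mathrm i\vartheta_{i,j}},\qquad g_{i,j}=a_i\exp\Big(\frac{\lambda\langle\phi_j,z_i\rangle}{a_i}-\frac{\lambda^2\|z_i\|^2}{2a_i^2}\Big).\tag{5}$$
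Here $\rho=\sigma^2/(JV)$, and the phases $\vartheta_{i,j}$ are independent and uniform. The server computes
$$r_j=\frac{|y_j|^2-\sigma^2}{\rho},\qquad\widehat z=\frac1{Jd\lambda}\sum_{j=1}^dr_j\Pi\phi_j.\tag{6}$$

For nearly orthogonal vectors, the tilt divides the MSE by $\lambda^2$ until $\lambda^2$ reaches about $\ln J$. Correlated vectors can destroy this gain. The next routine therefore learns their common directions and sends those components separately.

*Aggregation.* Fix a positive integer $R\le\min\{s,\sqrt d\}$ and let $\Lambda=1+\ln R$, so that $\Lambda\le R$. Given local vectors $v_i$, a scale $V$, and an accuracy $\varsigma$, the routine $\mathrm{Agg}(\{v_i\},V,\varsigma)$ sets $a_i=V+\|v_i\|$. It runs
$$N=\big\lceil C_0V^2/(R\Lambda\varsigma^2)\big\rceil\tag{7}$$
blocks of $R$ frames, where $C_0$ is the constant in Lemma 4.2. Each block starts with $\Pi_1=0$, and its frame $b$ has three slots:

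1. All active devices send $(I-\Pi_b)v_i$, with projector $I-\Pi_b$ and $\lambda^2=\Lambda$.
2. All active devices send $\Pi_bv_i$, with projector $\Pi_b$ and $\lambda=1$.
3. One uniformly chosen active device sends $(I-\Pi_b)v_i$, with projector $I-\Pi_b$ and $\lambda=1$. If $b<R$, the server broadcasts the resulting estimate $w_b$, and $\Pi_{b+1}$ projects onto the span of $w_1,\dots,w_b$.

The output $\widehat v$ is the sum of the first two slot estimates, averaged over the $NR$ frames.

*Gradient tracking.* With the problem constants of Section IV, set
$$\delta=\frac\epsilon{13},\quad p=\Big\lceil\sqrt{1+\sigma_g/\delta}\Big\rceil,\quad q=p^2,\quad R=\min\{s,p,\lfloor\sqrt d\rfloor\},\quad K=2\Big\lceil\frac{L\Delta}{\delta^2}\Big\rceil,$$
$$B=\Big\lfloor1+\frac{\sigma_l}\delta\sqrt{\frac{\omega Q}\Lambda}+\frac{\sigma_l^2}{n\delta^2}\Big\rfloor,\qquad\nu=\frac{\sigma_l}{\sqrt B},\qquad S=2q\delta+2\nu.$$

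**Algorithm 1: T-NCAirFL.** For $k=0,\dots,K-1$:

1. Each device averages $B$ fresh stochastic gradients at $\theta^{(k)}$ to obtain $\mu_i^{(k)}$. This takes $\lceil B/Q\rceil$ rounds.
2. The server forms a gradient estimate $\widehat\mu^{(k)}$.
   - If $k=0$, then $\widehat\mu^{(0)}=\mathrm{Agg}(\{\mu_i^{(0)}\},\sqrt{2L\Delta}+S,\delta)$.
   - If $k$ is a positive multiple of $q$, then $\widehat\mu^{(k)}=\widehat\mu^{(k-q)}+\mathrm{Agg}(\{\mu_i^{(k)}-\widehat\mu^{(k-q)}\},4S,\delta)$.
   - Otherwise, $\widehat\mu^{(k)}=\widehat\mu^{(k')}+\mathrm{Agg}(\{\mu_i^{(k)}-\mu_i^{(k')}\},p\delta+2\nu,\varsigma)$. Here $k'$ is the largest multiple of $p$ with $k'<k$. The accuracy is $\varsigma=\delta/\sqrt p$ if $p$ divides $k$, and $\varsigma=\delta$ if not.
3. The server broadcasts $\widehat\mu^{(k)}$. All parties set $\theta^{(k+1)}=\theta^{(k)}-(\delta/L)\widehat\mu^{(k)}/\|\widehat\mu^{(k)}\|$, with no move if $\widehat\mu^{(k)}=0$.

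**Output:** $\widehat\theta=\theta^{(k)}$, with $k$ uniform among the $K/2$ indices of smallest $\|\widehat\mu^{(k)}\|$.

The protocol broadcasts at most one $d$-vector per round and has no uplink other than (3).

## IV. Convergence Analysis

This section bounds the number of rounds used by T-NCAirFL. The assumptions are those of [1] without the second-moment bound $G^2$.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** Given the past and the query point, each stochastic gradient is unbiased with variance at most $\sigma_l^2$. Different evaluations use independent samples.

**Assumption 3 (Heterogeneity).** $\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\sigma_g$ for all $i$ and $\theta$.

**Assumption 4 (Participation).** The sets $\mathcal I^{(t)}$ are i.i.d. uniform $s$-subsets of $[n]$, independent of all other sources of randomness.

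**Assumption 5 (Initial gap).** $f(\theta^{(0)})-\inf f\le\Delta$.

We begin with the error of one slot. The variance of a vector means the trace of its covariance.

**Lemma 4.1 (Tilted detection).** For fixed $\mathcal J$, $\Pi$, $z_i$, and $a_i$, the estimate (6) has mean $J^{-1}\sum_{i\in\mathcal J}z_i$ and variance at most
$$\frac{M_h}{J^2}\sum_{i\in\mathcal J}a_i^2+C\,\frac{\operatorname{rank}\Pi+4\lambda^2}{d\lambda^2J^2}\sum_{i,i'\in\mathcal J}\Big(a_ia_{i'}+e^{\lambda^2}\frac{\langle z_i,z_{i'}\rangle^2}{a_ia_{i'}}\Big).\tag{8}$$

*Proof:* See Appendix A.

The factor $e^{\lambda^2}$ multiplies only the correlations. The projections in Agg make these small on average, which gives the next result.

**Lemma 4.2 (MSE of aggregation).** There is a constant $C_0$, depending only on $M_h$, with the following property. Suppose the inputs of Agg are determined before the call and satisfy $\mathbb E[\|v_i\|^2\mid\mathcal F_0]\le V^2$. Let $\bar v=n^{-1}\sum_iv_i$. Then (4) holds, $\widehat v$ has mean $\bar v$ given the past, and
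$$\mathbb E\|\widehat v-\bar v\|^2\le\frac{C_0V^2}{NR\Lambda}\le\varsigma^2.\tag{9}$$
If also $\mathbb E[\|v_i-\bar v\|^2\mid\mathcal F_0]\le S^2$ for all $i$, then
$$\mathbb E[\|\widehat v-\bar v\|^2\mid\mathcal F_0]^{1/2}\le2S+R\varsigma.\tag{10}$$

*Proof:* See Appendix B.

Plain averaging over $NR$ frames gives MSE of order $V^2/(NR)$. The additional factor $\Lambda$ in (9) holds for every configuration of the vectors, and it carries over to the main convergence result.

**Proposition 4.1 (Convergence).** Let Assumptions 1–5 hold and let $0<\epsilon^2\le L\Delta$. For all $n,s,d,Q$, and $\gamma>0$, T-NCAirFL satisfies (4) and achieves (2) with
$$T\le C\Bigg[\underbrace{\frac{L\Delta\sigma_l^2}{nQ\epsilon^4}}_{\text{Sampling}}+\underbrace{\frac{\omega L\Delta\sigma_g}{\Lambda\epsilon^3}}_{\text{Heterogeneity}}+\underbrace{\sqrt{\frac\omega{Q\Lambda}}\,\frac{L\Delta\sigma_l}{\epsilon^3}}_{\text{Transmitted sampling noise}}+\underbrace{\frac{\omega(L\Delta+\sigma_g^2)}{\Lambda\epsilon^2}}_{\text{Initialization and descent}}\Bigg],\tag{11}$$
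where $\Lambda\asymp1+\ln\min\{s,d,1+\sigma_g/\epsilon\}$.

*Proof:* See Appendix C.

The first term does not involve the channel. It is unavoidable under Assumption 2, since every randomized method needs $\Omega(L\Delta\sigma_l^2/\epsilon^4)$ bounded-variance gradient queries in sufficiently high dimension [18]. All channel effects are confined to the other terms, which contribute $\mathcal O(T^{-2/3})$ to the squared gradient norm. With exact gradients and large $s$ and $d$, the rate is $\mathcal O((T\ln T)^{-2/3})$. The low-SNR penalty also falls from $\omega^2$ to $\omega$.

Under the assumptions of [1], one may take $\sigma_l\le G$ and $\sigma_g\le2G$. For fixed $M_h$ and $\epsilon\le G$, the bound (11) is thus never of larger order than (1).

**Remark 4.1.** Suppose the network may evaluate only $sQ$ gradients per round in total. Step 1 then takes $\lceil nB/(sQ)\rceil$ rounds. After replacing $Q$ by $sQ/n$ in $B$, the same proof gives (11) with that replacement and an additional term $CnL\Delta/(sQ\epsilon^2)$.

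**Remark 4.2.** The guarantee concerns a new protocol, which needs the constants $L,\Delta,\sigma_l,\sigma_g$. A direct implementation of (5) takes $\mathcal O(d^2)$ operations. The signals meet (4) but have no bounded peak power.

## V. Minimax Optimality

This section shows that the second term of (11), including its logarithm, cannot be improved. Auxiliary symbols from Sections III and IV are reused with new meanings.

### A. Problem Formulation and Lower Bound

We allow arbitrary adaptive gradient queries, encoders, and decoders, with unlimited memory, shared randomness, and downlink. Each device makes at most $Q$ queries per round, and (3) is the only uplink. The fading is i.i.d. $\mathcal{CN}(0,1)$ across devices, subcarriers, and rounds, and $P_i\kappa_i/\sigma^2=\rho_{\min}$ for all $i$. Let
$$m=1+\min\{s,\sigma_g/\epsilon\}.$$

**Proposition 5.1 (Converse).** There are absolute constants $c_2,C_2>0$ such that the following holds. Suppose
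$$L\Delta\le\sigma_g^2,\qquad\epsilon\le\frac{c_2L\Delta}{\sigma_g},\qquad n\ge\frac{\sigma_g^2}{\epsilon^2},\qquad d\ge C_2\ln\big(nQ\omega\ln(e+\gamma)\big).\tag{12}$$
Every protocol that meets (2) and (4) on all instances satisfying Assumptions 1–5 has
$$T\ge c_2\,\frac{\omega L\Delta\sigma_g}{\epsilon^3\ln\big(m\,\omega\ln(e+\gamma)\big)}.\tag{13}$$
This remains true if gradients are exact and bounded by $\sigma_g/2$.

*Proof:* See Appendix F.

The hard instances therefore also satisfy the bounded-gradient assumption of [1].

**Corollary 5.2 (Minimax round complexity).** In addition to (12), suppose $d\ge m$, $1/m\le\gamma\le e^m$, and $Q\ge(\sigma_l^2/\sigma_g^2)\ln m$. The optimal worst-case number of rounds is
$$T^\star=\Theta\Big(\frac{(1+1/\gamma)L\Delta\sigma_g}{\epsilon^3\ln m}\Big),$$
and T-NCAirFL attains it.

*Proof:* Both $\Lambda$ and the logarithm in (13) are of order $\ln m$. The conditions on $n$ and $Q$ bound the first term of (11) by $L\Delta/(\epsilon^2\ln m)$, and the third by a constant times the second. Finally, (12) gives $L\Delta\le\sigma_g^2\le c_2L\Delta\sigma_g/\epsilon$, so the second term also dominates the first and fourth. ∎

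### B. Ingredients of the Converse

Divide the devices into $k$ clusters. Cluster $c$ holds shares $w_{c,1},\dots,w_{c,K}\in\mathbb R^{d-1}$ of the directions $u_l=k^{-1/2}\sum_cw_{c,l}$. The first lemma forces a protocol to estimate these directions in order.

**Lemma 5.1 (Hard objectives).** Let $1\le K\le\sqrt k$. There are smooth functions $F_c,F_c^l$ on $\mathbb R^d$ and continuous maps $G_l:\mathbb R^d\to\mathbb R^{d-1}$ with the following properties. The map $G_l$ depends only on $u_1,\dots,u_{l-1}$. The function $F_c^l$ depends only on these directions and $w_{c,1},\dots,w_{c,l}$.

Let $F=k^{-1}\sum_cF_c$, and say that $\theta$ *hits* $l$ if $\|G_l(\theta)-u_l\|\le1/4$. If all shares and directions have norm at most 2, then, for absolute constants $0<c_0\le1\le C_1$:

1. $\|\nabla F_c\|$ and $\|\nabla^2F_c\|$ are at most $C_1\sqrt k$, and $F(0)-\inf F\le C_1K$.
2. $\|\nabla F(\theta)\|\ge c_0$ unless $\theta$ hits $K$.
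3. $\nabla F_c(\theta)=\nabla F_c^l(\theta)$ unless $\theta$ hits some $j\ge l$.

*Proof:* See Appendix D.

For the second lemma, let $k$ be even and pair the clusters. In each pair, a fair coin marks one cluster *open* and the other *closed*. The protocol never sees these marks. The simulation uses the energy of the open clusters as a known noise floor, so that only a few closed clusters need to be inspected. Put
$$j_*=\lceil\log_2(1+\gamma)\rceil,\qquad\Lambda_*=\ln\big(2\omega\min\{s,k\}(j_*+1)\big).$$

**Lemma 5.2 (Exact channel simulation).** Each channel output can be generated, with exactly its correct conditional law, from the open clusters' energies, auxiliary randomness, and a string of symbols. The symbols have these properties:

1. Given the schedule, marks, open energies, auxiliary randomness, and earlier symbols, each value of the next symbol is equivalent to a conjunction of conditions on individual closed clusters' energies.
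2. Each symbol has a cost in $(0,\Lambda_*]$, and $\sum e^{-\mathrm{cost}}\le1$ over the alphabet.
3. Under (4), the expected total cost over $T$ rounds is at most $CdT\Lambda_*/\omega$.

*Proof:* See Appendix E.

**Remark 5.1.** If the server assigns each subcarrier to one device, the factor $\min\{s,k\}$ in $\Lambda_*$ becomes 1, and (13) holds with $m$ replaced by 2. At fixed per-device SNR, orthogonal access thus gains at most order $\ln\ln s$. T-NCAirFL gains order $\ln s$ for $s\le\sigma_g/\epsilon$ in the regime of Corollary 5.2.

**Remark 5.2.** If $L\Delta>\sigma_g^2$, Proposition 5.1 applies with $\Delta$ reduced to $\sigma_g^2/L$. This preserves the dependence on $\epsilon$, $s$, and $\gamma$, but leaves a gap of $L\Delta/\sigma_g^2$. We do not claim optimality for $n<\sigma_g^2/\epsilon^2$, or when the third term of (11) dominates.

## VI. Conclusion

This paper proposed T-NCAirFL, which improves the convergence guarantee of NCAirFL on the same channel and without bounded gradients. Channel effects move to lower-order terms, the low-SNR penalty becomes linear, and superposition yields a logarithmic speedup. A converse for arbitrary protocols shows that the resulting round complexity is optimal up to a constant in large networks over a wide SNR range.

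## Appendix

### A. Proof of Lemma 4.1

We use the Gaussian shift identity
$$\mathbb E\big[e^{\langle\phi,b\rangle-\|b\|^2/2}\Psi(\phi)\big]=\mathbb E\Psi(\phi+b).\tag{14}$$
It gives $\mathbb Eg_{i,j}=a_i$ and $\mathbb E[g_{i,j}\phi_j]=\lambda z_i$. Averaging over phases and noise gives $\mathbb E[r_j\mid h,\phi]=\sum_i|h_{i,j}|^2g_{i,j}$. Hence
$$\mathbb E[\widehat z\mid h]=\frac1J\sum_{i\in\mathcal J}\Big(\frac1d\sum_j|h_{i,j}|^2\Big)z_i.$$
The coefficients in parentheses are independent across $i$, with mean 1 and variance at most $M_h$. This proves unbiasedness and accounts for the first term of (8).

Given $h$, the summands in (6) are independent. The remaining variance is therefore at most $(Jd\lambda)^{-2}\sum_j\mathbb E[r_j^2\|\Pi\phi_j\|^2]$.

Given $\phi_j$, the variable $y_j/\sqrt\rho$ is a sum of independent circularly symmetric variables $X_l$, one of which is noise of variance $JV$. Since $\mathbb E|\sum_lX_l|^2\ge JV$,
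$$\mathbb E[r_j^2\mid\phi_j]\le\mathbb E\Big|\sum_lX_l\Big|^4=\sum_l\mathbb E|X_l|^4+2\sum_{l\ne l'}\mathbb E|X_l|^2\,\mathbb E|X_{l'}|^2\le(2+M_h)\Big(JV+\sum_ig_{i,j}\Big)^2.$$
Let $\alpha=\langle z_i,z_{i'}\rangle/(a_ia_{i'})\in[-1,1]$. Applying (14) with $b=\lambda(z_i/a_i+z_{i'}/a_{i'})$ yields
$$\mathbb E[g_{i,j}g_{i',j}\|\Pi\phi_j\|^2]\le a_ia_{i'}e^{\lambda^2\alpha}(\operatorname{rank}\Pi+4\lambda^2).$$
The power series of $\cosh$ gives $e^{\lambda^2\alpha}\le2\cosh(\lambda^2\alpha)\le2+\alpha^2e^{\lambda^2}$. Combining these bounds with $(x+y)^2\le2x^2+2y^2$ and $J^2V^2\le\sum_{i,i'}a_ia_{i'}$ proves (8). ∎

### B. Proof of Lemma 4.2

*Power.* In a given round of any slot, an active device transmits with probability $J/(sW)$. Its average power given $\mathcal F_0$ is thus
$$\frac J{sW}\cdot\frac{\sigma^2\,\mathbb E[a_i\mid\mathcal F_0]}{\kappa_iJV}\le\frac{2\sigma^2}{\kappa_isW}\le P_i.$$

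*Residual correlations.* Condition on the history before the call, which excludes future active sets, and put $A^2=n^{-1}\sum_ia_i^2$. Within one block, define
$$z_i^b=(I-\Pi_b)v_i,\qquad\Phi_b=\frac1n\sum_i\|z_i^b\|^2,\qquad\varrho_b=\frac1{n^2}\sum_{i,i'}\frac{\langle z_i^b,z_{i'}^b\rangle^2}{a_ia_{i'}}.$$
The sender $i'$ in the third slot is uniform on $[n]$. Given $i'$ and the past, Lemma 4.1 gives $\mathbb Ew_b=z_{i'}^b$ and $\mathbb E\|w_b\|^2\le Ca_{i'}^2$. By Cauchy–Schwarz, with $0/0=0$,
$$\mathbb E\frac{\langle z_i^b,w_b\rangle^2}{\|w_b\|^2}\ge\frac{\langle z_i^b,z_{i'}^b\rangle^2}{Ca_{i'}^2}.$$
Since $w_b$ is orthogonal to the range of $\Pi_b$, the ratio on the left equals $\|z_i^b\|^2-\|z_i^{b+1}\|^2$. Here $\Pi_{R+1}$ is defined by the same rule as the earlier projectors.

Average over $i$ and $i'$, symmetrize, and use $a_i^{-2}+a_{i'}^{-2}\ge2/(a_ia_{i'})$. This gives $\mathbb E[\Phi_b-\Phi_{b+1}]\ge\mathbb E\varrho_b/C$. Telescoping yields
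$$\sum_{b=1}^R\mathbb E\varrho_b\le C\Phi_1\le CA^2.\tag{15}$$

*Proof of (9).* The mean over a uniform $s$-subset $\mathcal J$ is unbiased, with variance at most $A^2/s$. Two distinct devices both belong to $\mathcal J$ with probability at most $s^2/n^2$. Therefore
$$\mathbb E_{\mathcal J}\frac1{s^2}\sum_{i,i'\in\mathcal J}a_ia_{i'}\le A^2,\qquad\mathbb E_{\mathcal J}\frac1{s^2}\sum_{i,i'\in\mathcal J}\frac{\langle z_i^b,z_{i'}^b\rangle^2}{a_ia_{i'}}\le\frac{A^2}s+\varrho_b.$$
We have $e^\Lambda=eR$ and $\Lambda\le R\le\min\{s,d\}$. By (8), the first slot estimates $(I-\Pi_b)\bar v$ without bias and with MSE at most $C(A^2+R\varrho_b)/\Lambda$. Since $\operatorname{rank}\Pi_b<R$ and $d\ge R^2$, the second slot estimates $\Pi_b\bar v$ without bias and with MSE at most $CA^2/R$.

The slot errors are martingale differences. By (15), their second moments sum to at most $CRA^2/\Lambda$ per block. Averaging over the $NR$ frames and using $\mathbb EA^2\le4V^2$ proves (9) for large enough $C_0$.

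*Proof of (10).* Now condition on $\mathcal F_0$ and on the rounds selected during the call. Let $\mathcal J,\mathcal J'$ be the transmitting sets in the first two slots of a frame. The sum of their conditional means differs from $\bar v$ by at most
$$\frac1s\sum_{i\in\mathcal J}\|v_i-\bar v\|+\frac1s\sum_{i\in\mathcal J'}\|v_i-\bar v\|,$$
whose root mean square is at most $2S$. The deviations from these means are martingale differences. By (8), each has second moment at most $CRV^2$. Their contribution to $\widehat v$ has second moment at most $C_0V^2/N\le R\Lambda\varsigma^2\le R^2\varsigma^2$. Minkowski's inequality gives (10). ∎

### C. Proof of Proposition 4.1

Write $\bar\mu^{(k)}=n^{-1}\sum_i\mu_i^{(k)}$ and $\|X\|_*=\mathbb E[\|X\|^2\mid\mathcal F_0]^{1/2}$.

*Validity of the scales.* Each step has length at most $\delta/L$, and $\sigma_g\le q\delta$. Hence
$$\|\mu_i^{(k)}-\mu_i^{(k')}\|_*\le|k-k'|\delta+2\nu,\qquad\|\mu_i^{(k)}-\bar\mu^{(k')}\|_*\le S\quad\text{if }|k-k'|\le q.$$
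The first inequality validates the scale whenever $q$ does not divide $k$. The scale at $k=0$ is valid because $\|\nabla f(0)\|^2\le2L\Delta$.

If the scale is valid at a multiple $k$ of $q$, then (10) gives $\|\widehat\mu^{(k)}-\bar\mu^{(k)}\|_*\le2S+R\delta\le3S$. Thus $\|\mu_i^{(k+q)}-\widehat\mu^{(k)}\|_*\le4S$. By induction, Lemma 4.2 applies to every call, and (4) holds.

*Estimation error.* The stored local estimates telescope, so $\widehat\mu^{(k)}-\bar\mu^{(k)}$ is a sum of aggregation errors. At most two of them have accuracy $\delta$, and fewer than $p$ others have accuracy $\delta/\sqrt p$. They are martingale differences, so their sum has second moment at most $3\delta^2$. Also,
$$\mathbb E\|\bar\mu^{(k)}-\nabla f(\theta^{(k)})\|^2\le\sigma_l^2/(nB)\le\delta^2.$$
Consequently, $e_k=\|\widehat\mu^{(k)}-\nabla f(\theta^{(k)})\|$ satisfies $\mathbb Ee_k^2\le9\delta^2$.

*Descent.* Smoothness gives
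$$f(\theta^{(k+1)})\le f(\theta^{(k)})-\frac\delta L\big(\|\widehat\mu^{(k)}\|-e_k\big)+\frac{\delta^2}{2L}.$$
Let $\bar e=K^{-1}\sum_ke_k$. Summing and using $K\ge2L\Delta/\delta^2$ yields $K^{-1}\sum_k\|\widehat\mu^{(k)}\|\le\delta+\bar e$.

Every index eligible for output thus has $\|\widehat\mu^{(k)}\|\le2(\delta+\bar e)$, and this bound has root mean square at most $8\delta$. The error at the output index has second moment at most $(2/K)\sum_k\mathbb Ee_k^2\le18\delta^2$. Since $8+\sqrt{18}<13$, (2) follows.

*Round count.* Every call has $V^2/\varsigma^2\ge q\ge R\Lambda$. It therefore lasts $3WRN\le C\omega V^2/(\Lambda\varsigma^2)$ rounds. Apart from $k=0$, at most $K/q$ indices are multiples of $q$, and at most $K/p$ are multiples of $p$. Summing over the calls gives
$$\sum V^2/\varsigma^2\le C\big[q^2+K(q+\nu^2/\delta^2)\big].$$
Adding the rounds spent on local computation,
$$T\le K\lceil B/Q\rceil+\frac{C\omega}\Lambda\Big[q^2+Kq+\frac{K\sigma_l^2}{B\delta^2}\Big].$$
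Substitute $B$, and use $K\le CL\Delta/\epsilon^2$, $q\le C(1+\sigma_g/\epsilon)$, and $1\le\omega q/\Lambda$. This gives (11). ∎

### D. Proof of Lemma 5.1

*Construction.* Write $\theta=(\tau,\zeta)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth nonincreasing $\varphi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Fix a smooth nondecreasing $\beta$ equal to 0 on $(-\infty,0]$, to 8 on $[1,200]$, and to 1000 on $[201,\infty)$. Let $D\ge1000$ be an absolute constant chosen below. With $u_0=p_0=p_{-1}=0$, define
$$\beta_l(\tau)=\beta(\tau-lD),\quad p_l=1000\sum_{j\le l}u_j,\quad\Gamma(\tau)=\sum_{l=1}^K\beta_l(\tau)u_l,\quad z=\zeta-\Gamma(\tau),$$
$$G_l(\theta)=\frac{\zeta-p_{l-1}}{\max\{\beta_l(\tau),8\}}.$$

We surround the curve $\Gamma$ by a narrow tube and place a wide chamber at each point $o_l=(lD,p_{l-1})$, $0\le l\le K$. Their cutoffs are
$$\chi_*=\varphi(\|z\|-1)\,\varphi(-\tau)\,\varphi(\tau-(K+1)D),\qquad\chi_l=\varphi(\|\theta-o_l\|-100).$$
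The chambers have disjoint supports. Put $\chi=1-(1-\chi_*)(1-\sum_l\chi_l)$. Then $\chi=1$ on each *core* $\{\|\theta-o_l\|\le100\}$. Define
$$\psi=\|\zeta\|^2-\tau-2\sum_{l=1}^K\beta_l(\tau)\langle\zeta-p_{l-1},u_l\rangle-20000,\tag{16}$$
$$F=(1-\chi)\|\theta\|+\chi\psi,\qquad F_c=F-2\sum_{l=1}^K\chi_l\beta_l\langle\zeta-p_{l-1},\sqrt k\,w_{c,l}-u_l\rangle.$$
These functions are smooth because $\chi=1$ near the origin. The $F_c$ average to $F$.

Whenever $\beta_l>0$, all earlier $\beta_j$ equal 1000. Expanding $\|z\|^2$ therefore gives
$$\psi=\|z\|^2-\Theta(\tau)-20000,\qquad\Theta(\tau)=\tau+\sum_l\beta_l(\tau)^2\|u_l\|^2.$$
Assume from now on that all shares and directions have norm at most 2. Then $\Theta'\ge1$, and the first two derivatives of $\Theta$ and $\Gamma$ are bounded independently of $D$ and $K$.

*Property 1.* On the support of $\chi$, we have $\|z\|\le117$, $\tau\ge-101$, and $\|\theta\|\le CK$. Hence $-CK\le\psi\le0$ there. The first two derivatives of $\psi$ and of the cutoffs are bounded on that set. Those of $\|\theta\|$ are bounded outside core 0.

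The product rule bounds the first two derivatives of $F$ by $CK$, and those of $F_c-F$ by $C\sqrt k$. Finally, $F(0)\le0$ and $F\ge-CK$.

*Property 2.* Where $\chi\in\{0,1\}$, we have $\nabla\chi=0$. If $\chi=0$, then $\|\nabla F\|=1$. If $\chi=1$, the derivative of $F$ along the bounded vector $(1,\Gamma')$ is $-\Theta'\le-1$.

Now let $0<\chi<1$ at a point that does not hit $K$. It suffices to find a vector $\xi$ of bounded norm with
$$\partial_\xi\chi\le0,\qquad\partial_\xi\psi\ge1,\qquad\partial_\xi\|\theta\|\ge\tfrac12.\tag{17}$$
Indeed, these imply
$$\partial_\xi F=(1-\chi)\partial_\xi\|\theta\|+\chi\,\partial_\xi\psi+(\psi-\|\theta\|)\partial_\xi\chi\ge\tfrac12.$$

If $\tau\le0$, then $100<\|\theta\|<101$ and $\chi=\chi_0$ nearby. The vector $\xi=\theta$ works, since $\partial_\xi\psi=2\|\zeta\|^2-\tau\ge1$.

If $\tau>0$, then $\tau<(K+1)D$, because the rest of the tube hits $K$. Also $\|z\|>1$. Take $\xi=(1,\Gamma'+Az)$ with $A\ge1$. Then $\partial_\xi z=Az$, so
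$$\partial_\xi\chi_*\le0,\qquad\partial_\xi\psi=2A\|z\|^2-\Theta'.$$
If $\theta$ lies in chamber $l$, write $v=\zeta-p_{l-1}$. To obtain $\partial_\xi\chi_l\le0$, we need $\langle\xi,\theta-o_l\rangle\ge0$. There are two cases.

- *The point lies in chamber $l$ and $\tau-lD\ge1$.* Choose $A=1$. Here $\Gamma'=0$, $\Theta'=1$, and $z=v-8u_l$. Thus $\partial_\xi\psi\ge1$ and $\langle\xi,\theta-o_l\rangle\ge\tau-lD+\|v\|^2-16\|v\|$. This is nonnegative if $\|v\|\ge16$. Otherwise $\tau-lD>98$, because $\theta$ is outside the core, and the expression exceeds $98-64$.
- *All other points.* Choose $A$ to be a large constant independent of $D$, so that $\partial_\xi\psi\ge1$. In chamber $l$, either $\tau\le lD$ and $z=v$, or $0<\tau-lD<1$, $\|v\|\ge99$, and $\|z-v\|\le16$. In both cases $\langle z,v\rangle\ge1$. Hence $\langle\xi,\theta-o_l\rangle\ge A-101(1+\|\Gamma'\|)\ge0$.

Since $\chi$ is nondecreasing in each cutoff, $\partial_\xi\chi\le0$.

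It remains to check the last inequality in (17). If $\tau\le D$, then $z=\zeta$ and $\langle\xi,\theta\rangle=\tau+A\|\zeta\|^2\ge\|\theta\|$. If $\tau>D$, then $\|\zeta\|\le2117\tau/D$, while $\|\xi\|$ is bounded independently of $D$. A large enough $D$ gives $\langle\xi,\theta\rangle\ge\|\theta\|/2$.

*Property 3.* Obtain $\psi_c^l$ from (16) by deleting the summands after $l$ and replacing $u_l$ by $\sqrt k\,w_{c,l}$. Define
$$F_c^l=\begin{cases}F_c,&\tau\le lD,\\(1-\chi_l)\|\theta\|+\chi_l\psi_c^l,&\tau>lD.\end{cases}$$
For arbitrary shares, the two formulas agree on $lD-1\le\tau\le lD$. So $F_c^l$ is smooth, and it has the stated dependence on the shares.

Suppose $\tau>lD$ and $\theta$ hits no $j\ge l$. We use three observations:

- Every point of chamber $j+1$ hits $j$, since $101/1000<1/4$.
- A tube point with $jD+1\le\tau\le(j+1)D$ hits $j$, since $\|z\|/\beta_j\le2/8$. For $j=K$, this holds for all $\tau\ge KD+1$.
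- A tube point with $jD\le\tau\le jD+1$ and $j\le K$ lies in core $j$.

Hence $\theta$ lies in no later chamber, and it can lie in the tube only inside core $l$. Thus $\chi=\chi_l$ and $F_c=F_c^l$ at $\theta$. The points that hit no $j\ge l$ form an open set, so the gradients agree there too. ∎

### E. Proof of Lemma 5.2

Fix a round and a subcarrier $j$. Let $E_c$ be the sum of $\kappa_i|x_{i,j}|^2/\sigma^2$ over the active devices of cluster $c$, and let $E=\sum_cE_c$. Given the inputs, $|y_j|^2/\sigma^2$ is exponential with mean $1+E$, and the phase of $y_j$ is independent and uniform.

*Alphabet.* At most $\min\{s,k\}$ clusters are active. A symbol is either a blank or a pair consisting of an active cluster and a level in $\{0,\dots,j_*\}$. A blank costs $-\ln(1-1/(2\omega))\le1/\omega$, and every other symbol costs $\Lambda_*$. This gives property 2.

*Simulation.* A closed cluster with $E_c\ge1$ has level $\min\{\lfloor\log_2E_c\rfloor,j_*\}$. The simulation has three steps.

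1. Emit the highest level $j_0$ and the first closed cluster attaining it, or a blank if no closed cluster has a level. Subtract $2^{j_0}$ from that cluster's energy, and call the remaining closed energies $E_c'$. Put $M=1+\sum_{c\text{ open}}E_c+2^{j_0}$. After a blank, omit the subtraction and the last term.
2. Draw a unit exponential $\eta$ and conditionally independent counts $N_c\sim\mathrm{Poisson}(\eta E_c'/M)$, using inverse-transform sampling. Repeatedly emit the first closed cluster with an unreported unit of count, with dummy level 0. Finish with a blank.
3. Let $N=\sum_cN_c$. Set $|y_j|^2/\sigma^2$ equal to $M$ times a sum of $N+1$ independent unit exponentials, and draw a uniform phase.

Each symbol specifies a condition on every closed cluster separately, which gives property 1. Since $M+\sum_cE_c'=1+E$, integrating over $\eta$ shows that $N+1$ is geometric with success probability $M/(1+E)$. The sum in step 3 is therefore exponential with mean $1+E$, so the simulation is exact.

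*Cost.* Exactness holds for every choice of marks, and the protocol sees only the channel outputs. The energies are thus independent of the marks. Fix energies with $E>0$, and let $E_{\max}=\max_cE_c$.

Let $\Sigma\ge E/2$ be the sum over pairs of the larger energy in each pair. Let $X\le M$ be the part of this sum that is open. Then $\mathbb EX=\Sigma/2$ and $\operatorname{Var}X\le E_{\max}\Sigma/4$. Chebyshev's inequality gives
$$\Pr(M<E/8)\le\Pr(X<\Sigma/4)\le8E_{\max}/E.$$
Step 1 always ensures $M\ge\min\{E_{\max}/2,2^{j_*}\}$. Hence, given the energies,
$$\mathbb EN\le\mathbb E\frac EM\le8+\frac{8E_{\max}}E\cdot\frac{2E}{E_{\max}}+\frac E{2^{j_*}}=24+\frac E{2^{j_*}}.$$
Also $\mathbb EN\le E$, and step 1 emits a non-blank only if $E\ge1$.

By (4), the mean of $E$, averaged over subcarriers, is at most $\gamma$. Each channel use thus produces at most two blanks and, on average, at most $\min\{26,2\gamma\}\le52/\omega$ other symbols. Property 3 follows. ∎

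### F. Proof of Proposition 5.1

We use the following form of the entropy power inequality [19]. If $X_1,\dots,X_J$ are independent random vectors with finite second moments and finite differential entropies, then
$$\mathsf h\Big(J^{-1/2}\sum_iX_i\Big)\ge\frac1J\sum_i\mathsf h(X_i).\tag{18}$$

*Step 1: A random instance.* Put $d'=d-1$, $c_1=c_0/(32C_1)$, and
$$k=4\lfloor c_1\sigma_g/\epsilon\rfloor^2,\qquad K=\lfloor c_1L\Delta/(\sigma_g\epsilon)\rfloor.$$
For small $c_2$, (12) gives $1\le K\le\sqrt k$ and $48^2\le k\le n$. We may assume $T\le\omega n^2$, since otherwise (13) holds. Treat the output as a final query, so that there are at most $U=nQT+1$ queries.

Draw the shares i.i.d. from $\mathcal N(0,I/d')$. Let $\mathcal G$ be the event that all shares and directions have norm at most 2. Gaussian concentration gives $\Pr(\mathcal G^c)\le K(k+1)e^{-d'/2}\le0.01$ for large $C_2$.

Choose cluster sizes $n_c\ge\lfloor n/k\rfloor$ summing to $n$. With $\ell=\sigma_g/L$, give every device of cluster $c$ the loss
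$$f_i(\theta)=\frac n{kn_c}\cdot\frac{4\epsilon\ell}{c_0}\,F_c(\theta/\ell),$$
with exact gradients. On $\mathcal G$, Lemma 5.1 shows that $f_i$ is $L$-smooth, $\|\nabla f_i\|\le\sigma_g/2$, and $f(0)-\inf f\le\Delta$. The instance is therefore admissible.

From now on, measure queries in units of $\ell$. By (2), Markov's inequality, and Lemma 5.1, the output hits $K$ with probability at least $15/16$ on every such instance.

We also need a small-ball bound. If $u'\sim\mathcal N(0,I/(2d'))$, then for every fixed $a$,
$$\Pr(\|u'-a\|\le1/3)\le e^{d'/3}\,\mathbb Ee^{-3d'\|u'-a\|^2}\le e^{d'/3}2^{-d'}\le e^{-d'/3}.\tag{19}$$
The same bound holds for $u_l$, which is a sum of two independent copies of $u'$.

*Step 2: A staged execution.* Generate the channel by Lemma 5.2, and order the queries within each round by device and then by time. Start a stage counter at $l=1$. When a query hits the current $l$, increase the counter by one. Answer each query of cluster $c$ using $F_c^l$ for the updated counter, with $F_c^{K+1}=F_c$. The counter stops at $K+1$.

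Call a query *premature* if it is issued in stage $l$ and hits some $j>l$. Both $G_j$ and the queries issued before stage $j$ are independent of $u_j$. By (19), a premature query occurs with probability at most $KUe^{-d'/3}\le0.01$.

On $\mathcal G$, and without premature queries, Lemma 5.1 shows by induction that the staged and true executions coincide. Apply Markov's inequality to the cost bound of Lemma 5.2. We obtain an event $\mathcal E\subseteq\mathcal G$ of probability at least $1/2$ on which all $K$ stages finish and the total cost is at most $CdT\Lambda_*/\omega$.

*Step 3: One stage is rarely cheap.* Put $b=kd'/600$. Call a stage *cheap* if it finishes and its symbols cost at most $b$. We claim that
$$\Pr(\mathcal G\text{ and stage }l\text{ is cheap})\le1/10.\tag{20}$$
Condition on all randomness except the closed clusters' shares $w_c=w_{c,l}$. This fixes the execution up to the start of stage $l$, and we may assume that the stage starts. It also fixes $G_l$ and $u_l-u'$, where
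$$u'=k^{-1/2}\sum_{c\text{ closed}}w_c\sim\mathcal N(0,I/(2d')).$$

Continue with the oracles $F_c^l$, ignoring hits, until the new symbols cost more than $b$ or the protocol ends. Let $Z$ be the string of new symbols. Its possible values are prefix-free, and each costs at most $b+\Lambda_*\le2b$. Property 2 of Lemma 5.2 and Kraft's inequality give $H(Z)\le2b$.

Given the earlier symbols, the open energies are fixed, and each closed cluster's energy is a function of its own share. By property 1 and induction, every value of $Z$ corresponds to a product set of shares. The $w_c$ are thus independent given $Z$. Since $\sqrt2u'$ and each $w_c$ have the same Gaussian law, (18) gives
$$I(u';Z)\le\frac2k\sum_{c\text{ closed}}I(w_c;Z)\le\frac2kH(Z)\le\frac{d'}{150}.\tag{21}$$

Each query $\theta$ in this continuation gives a guess $G_l(\theta)-(u_l-u')$ of $u'$. If the stage is cheap, some guess is within $1/4$ of $u'$. The guesses of the server and the open clusters are functions of $Z$. Those of a closed cluster form a list $\mathcal L_c(Z,w_c)$.

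To remove the dependence on $w_c$, draw $10k$ independent copies of each $w_c$ from its law given $Z$. Let $\mathcal L$ contain the lists for all these copies, together with the guesses of the server and the open clusters. Then $|\mathcal L|\le6k^2U\le e^{d'/6}$, and $u'\to Z\to\mathcal L$ is a Markov chain.

Call $w$ *good for $c$* if $\mathcal L_c(Z,w)$ contains a point within $1/4+2/\sqrt k$ of $u'-w_c/\sqrt k$. This target depends only on the other shares. Given those shares and $Z$, the vector $w_c$ and its copies are i.i.d. The probability that $w_c$ is good while no copy is good is therefore at most $1/(10k+1)$. Summed over the closed clusters, this is at most $0.05$.

On $\mathcal G$, a guess of closed cluster $c$ within $1/4$ of $u'$ makes $w_c$ good. Outside the exceptional event above, a cheap stage on $\mathcal G$ thus implies that $\mathcal L$ contains a point within $1/4+4/\sqrt k\le1/3$ of $u'$.

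Let $\pi$ be the probability that $\mathcal L$ contains such a point. If $\mathcal L$ and $u'$ were independent, (19) would bound it by $e^{-d'/6}$. Data processing for relative entropy and (21) yield
$$\pi d'/6-\ln2\le I(u';\mathcal L)\le d'/150.$$
Hence $\pi\le0.05$ for large $C_2$, which proves (20).

*Step 4: Summing over stages.* By (20), the expected number of cheap stages given $\mathcal E$ is at most $K/5$. Some outcome in $\mathcal E$ therefore has at least $4K/5$ stages of cost greater than $b$. It follows that
$$\frac{CdT\Lambda_*}\omega\ge\frac{4K}5\cdot\frac{kd'}{600}.$$
Finally, $Kk\asymp L\Delta\sigma_g/\epsilon^3$ and $\Lambda_*\le C\ln(m\omega\ln(e+\gamma))$. This proves (13). ∎

## References

[1] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

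[2] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[3] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," *IEEE Trans. Signal Process.*, 2024.

[4] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[5] H. Chen and Z. Bozorgasl, "Resource-element energy difference for noncoherent over-the-air federated learning," arXiv:2605.07263, 2026.

[6] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[7] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[8] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

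[9] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[10] K. Choromanski *et al.*, "Rethinking attention with Performers," in *Proc. ICLR*, 2021.

[11] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, 2006.

[12] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, 2002.

[13] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[14] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[15] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," in *Proc. ICML*, 2021.

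[16] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[17] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[19] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.
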